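# A short proof for distributed pilot modal regression under explicit regularity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang and Xu (2023) proposed a modal regression estimator for $N$ observations stored nonrandomly on several machines, based on a random pilot sample of size $n$. Their theorem says that one round of gradient communication multiplies the distance to the global estimator by $O_p(n^{-1/2})$, and that the resulting estimator is as efficient as the global one if $n/\sqrt N\to\infty$. We obtain both conclusions from one Lipschitz bound and three fixed-point equations. The proof uses no convexity, no exponential inequality, and no previously known rate or expansion of an estimator. The dimension and bandwidth are fixed, and the kernel is bounded and continuous. Besides the original conditions, we assume moment and Lipschitz bounds on the Hessian, on which the original proof also relies. The result holds for all consistent stationary points and, if the true parameter is identified, for maximizers over the compact parameter space. Counterexamples show that neither the moment bound nor identification can simply be dropped.

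**Keywords** Distributed data · Modal regression · Pilot sample · Surrogate objective · Fixed point

## 1 Introduction

When data are assigned to machines by time, location or covariate value, a single machine need not represent the population. One remedy is to draw a small random pilot sample from the whole system (Wang et al., 2020). Li et al. (2023) combined this device with the robust modal regression objective of Yao et al. (2012) and the gradient correction of Shamir et al. (2014) and Jordan et al. (2019). Their main theorem consists of a contraction bound and a central limit theorem.

The closest existing proofs fall into two groups. The first bounds the distance between the surrogate and global estimators by a gradient, using local strong convexity, and then expands that gradient. Jordan et al. (2019) obtain the contraction bound in this way under sixteenth-moment conditions. Li et al. (2023) follow the same route through Lemma 6 of Zhang et al. (2013). The second group is deterministic. Fan et al. (2023) prove contraction for convex losses, given strong convexity near the optimum and a uniform bound on the difference of the Hessians.

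Two issues arise in the present setting. *First*, these arguments need separate statistical inputs. To reach a limit law, one must also find the rate of the pilot estimator and the asymptotic expansion of the global estimator. Li et al. (2023) use both without proof. *Second*, the modal regression objective is not concave, so results for convex losses do not apply directly. In fact, the theorem is false under its three printed conditions alone, and the regularity used in its proof has to be stated.

For a single estimating equation, there is a classical way to avoid convexity. One turns the equation into a fixed-point problem by means of a constant matrix, as in the proof of the inverse function theorem. See Foutz (1977), Yuan and Jennrich (1998), Jacod and Sørensen (2018) and Kuchibhotla (2018).

In this article, we apply that device to the pilot, global and surrogate estimators *at the same time*. Their equations involve only two maps, both nearly constant near the true parameter. One inequality then gives the rates of all three estimators and the linear expansion of the surrogate estimator. Subtracting two of the equations gives the contraction bound. Our contribution is this joint argument. The maps are classical, the cancellation behind the contraction is that of Jordan et al. (2019), and consistency is proved in the manner of Wald (1949).

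Section 2 gives the setting and the theorem. Section 3 shows by example why the printed statement needs qualification, and Section 4 compares the proofs. The complete proof is in the Appendix.

## 2 Distributed pilot modal regression

### 2.1 Problem setup

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,N$, be independent copies of $Z=(X,Y)$, where
$$Y=X^{\mathrm T}\beta_0+\epsilon,\qquad X\in R^p,$$
and $\epsilon$ is independent of $X$. Machine $k$ holds the observations indexed by $S_k$, with $|S_k|=N_k$. The partition $S_1,\dots,S_K$ may depend on the data in any way.

Fix $p$, a bandwidth $h>0$ and a bounded continuous kernel density $\phi$. Put $\phi_h(u)=h^{-1}\phi(u/h)$, and denote its derivatives by dots. Write $E_Nf=N^{-1}\sum_{i}f(Z_i)$. The global and population objectives are
$$Q_N(\beta)=E_N\,\phi_h(Y-X^{\mathrm T}\beta),\qquad Q(\beta)=E\,\phi_h(Y-X^{\mathrm T}\beta).$$
Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

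### 2.2 Pilot sample and surrogate objective function

Let $n\le N$ and $n\to\infty$. The pilot sample $\mathcal P$ may be drawn by any of the following designs.

- (D1) Choose $n$ of the $N$ indices uniformly at random, independently of the data.
- (D2) Keep each index with probability $n/N$, independently of the other indices and of the data.
- (D3) Given the data and the partition, draw independent simple random samples without replacement from the machines, of sizes $n_k=nN_k/N$, assumed to be integers.

Let $E_{\mathcal P}$ be the average over $\mathcal P$, and let $Q_{\mathcal P}(\beta)=E_{\mathcal P}\,\phi_h(Y-X^{\mathrm T}\beta)$. The global estimator $\hat\beta_N$ is obtained from $Q_N$, and the pilot estimator $\hat\beta_{\mathcal P}$ from $Q_{\mathcal P}$. The final estimator $\tilde\beta_N$ is obtained from the surrogate
$$\tilde L_N(\beta)=Q_{\mathcal P}(\beta)-\big\langle\nabla Q_{\mathcal P}(\hat\beta_{\mathcal P})-\nabla Q_N(\hat\beta_{\mathcal P}),\,\beta\big\rangle.\tag{1}$$

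We call the three estimators *consistent stationary points* if each tends to $\beta_0$ in probability and, with probability tending to one,
$$\nabla Q_N(\hat\beta_N)=\nabla Q_{\mathcal P}(\hat\beta_{\mathcal P})=\nabla\tilde L_N(\tilde\beta_N)=0.\tag{2}$$
Estimators are taken to be measurable, and may be defined arbitrarily on events of vanishing probability.

### 2.3 Asymptotic properties

The first three conditions are those of Li et al. (2023).

- (A1) $\beta_0$ is an interior point of the compact parameter space $\mathscr H\subset R^p$.
- (A2) $E_NXX^{\mathrm T}$ and $E_{\mathcal P}XX^{\mathrm T}$ converge in probability to a positive definite matrix $\Sigma$.
- (A3) $E[\dot\phi_h(\epsilon)\mid X]=0$.

By the law of large numbers, (A2) forces $E\|X\|^2<\infty$ and $\Sigma=EXX^{\mathrm T}$. As the original statement presupposes, we take
$$\xi(h)=\frac{E[\dot\phi_h^2(\epsilon)]}{[E\ddot\phi_h(\epsilon)]^2}$$
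to be well defined: both expectations are finite and the denominator is nonzero. The next two conditions make the remaining regularity explicit.

- (A4) There is an open ball $U$ centred at $\beta_0$ such that, almost surely, $H(\beta)=XX^{\mathrm T}\ddot\phi_h(Y-X^{\mathrm T}\beta)$ exists on $U$ and
$$\|H(\beta)-H(\beta_0)\|\le L(Z)\|\beta-\beta_0\|,\qquad\beta\in U.$$
Moreover, $EL(Z)<\infty$ and $E\|H(\beta_0)\|^2<\infty$.
- (A5) $\beta_0$ is the unique maximizer of $Q$ on $\mathscr H$.

**Remark 1** The proof of Li et al. (2023) uses a root-$n$ bound for the Hessian at $\beta_0$ and a Lipschitz bound for the Hessian nearby. Condition (A4) supplies these two facts. It is weaker than Assumption 3 of Zhang et al. (2013), whose lemma that proof invokes, and than Assumption PD of Jordan et al. (2019). If $\ddot\phi$ is bounded and Lipschitz, as for the Gaussian kernel, then (A4) is equivalent to $E\|X\|^4<\infty$. Condition (A5) is used only for the consistency of maximizers, which the original proof takes for granted.

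**Theorem 1** *Suppose that (A1)–(A4) hold, that $\xi(h)$ is well defined, and that either*

*(i) $\hat\beta_N,\hat\beta_{\mathcal P},\tilde\beta_N$ are consistent stationary points, or*

*(ii) (A5) holds and $\hat\beta_N,\hat\beta_{\mathcal P},\tilde\beta_N$ maximize $Q_N,Q_{\mathcal P},\tilde L_N$, respectively, over $\mathscr H$.*

*Then*

*(a) $\|\tilde\beta_N-\hat\beta_N\|=O_p(n^{-1/2})\,\|\hat\beta_{\mathcal P}-\hat\beta_N\|$;*

*(b) if $n/\sqrt N\to\infty$, then $\sqrt N(\tilde\beta_N-\beta_0)\to_d N(0,\xi(h)\Sigma^{-1})$.*

*Estimators as in (i) exist whether or not (A5) holds.*

Conclusions (a) and (b) are exactly those of Theorem 1 of Li et al. (2023). No moment of $\epsilon$ is required, and neither is their assumption $n/N\to0$.

## 3 Examples

The following examples explain the form of Theorem 1 and play no part in its proof. In Examples 2 and 3, $\phi$ is the standard normal density, $p=h=1$, $\beta_0=0$, and the design is (D1).

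**Example 1** (The domain of maximization). The surrogate (1) is a bounded function plus a linear one. It has no maximizer over $R^p$ unless the linear term vanishes. The maximization over $R^p$ in equation (4) of Li et al. (2023) must therefore be read locally, as in (i), or over the parameter space, as in (ii).

**Example 2** (Identification). Let $X=1$, $\mathscr H=[-4,4]$, and $\epsilon=\pm3$ with equal probabilities. Then (A1)–(A4) hold and $E\ddot\phi(\epsilon)=8\phi(3)\neq0$, but
$$Q(0)=\phi(3)<\phi(0)/2<Q(3).$$
Since $Q_N\to_pQ$ uniformly, the maximizer $\hat\beta_N$ is inconsistent. On a compact parameter space, (a) and (b) together would make it consistent whenever $n/\sqrt N\to\infty$. Thus (A5) cannot be dropped from (ii).

**Example 3** (Moments). Let $\epsilon\sim N(0,1)$, $\mathscr H=[-1,1]$, $N=\lfloor n^{19/10}\rfloor$, and $P(X>x)=x^{-7/2}$ for $x\ge1$. Then $n/N\to0$ and $n/\sqrt N\to\infty$. We have $Q(\beta)=E\phi_{\sqrt2}(X\beta)$ and $EX^3<\infty$. The variable $W=H(0)=X^2\ddot\phi(\epsilon)$ has mean $J=\ddot\phi_{\sqrt2}(0)EX^2<0$. So every part of (A1)–(A5) holds except $EW^2<\infty$. We show that both (a) and (b) fail.

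For $s\in\{N,\mathcal P\}$, we have $Q_s'(0)\to_p0$, $E_sW\to_pJ$, and $Q_s''(b)=E_sW+O_p(1)|b|$ uniformly in $b$. Hence $Q_s'(b)\to_p0$ whenever $b\to_p0$, and Step 3 of the Appendix still shows that the maximizers are consistent stationary points. By the mean value theorem, $\hat\beta_s=-Q_s'(0)/\{J+o_p(1)\}$. Thus $\sqrt N\hat\beta_N$ and $\sqrt n(\hat\beta_{\mathcal P}-\hat\beta_N)$ have nondegenerate normal limits. The same theorem applied to (2) gives
$$\tilde\beta_N-\hat\beta_N=R\,(\hat\beta_{\mathcal P}-\hat\beta_N),\qquad R=\frac{Q_{\mathcal P}''(b_1)-Q_N''(b_2)}{Q_{\mathcal P}''(b_1)},$$
where $b_1,b_2$ lie in the convex hull of the three estimators. It follows that $R=o_p(1)$, hence $b_1,b_2=O_p(n^{-1/2})$, and hence
$$R=\frac{E_{\mathcal P}W-E_NW+O_p(n^{-1/2})}{J+o_p(1)}.$$

For large $w$, $P(\pm W>w)=c_\pm w^{-7/4}$ with $c_\pm>0$. For the mean $\bar W_m$ of $m$ independent copies of such a variable, $m^{3/7}(\bar W_m-EW)$ converges in law to a stable distribution without atoms (Feller, 1971, Section XVII.5). So $n^{3/7}R$ has an atomless limit. Therefore $\sqrt n|R|\to_p\infty$, and (a) fails. Since $19/20>3/7+1/2$, also $\sqrt N|\tilde\beta_N-\hat\beta_N|\to_p\infty$, and (b) fails.

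## 4 Summary and discussions

Under the regularity stated in Section 2, both parts of the theorem follow from the bound (4) and the equations (5) below. Table 1 lists what they replace.

**Table 1** Ingredients of the two proofs

| Li et al. (2023) | Present proof |
|---|---|
| Exponential tail and union bounds | Markov's and Chebyshev's inequalities |
| Lemma 6 of Zhang et al. (2013) | Not needed |
| Integral Taylor expansions and a three-term Hessian comparison | The mean value inequality and one subtraction |
| Rate of the pilot estimator, assumed | Proved by (6) |
| Expansion of the global estimator, quoted | Not needed, since (6) expands $\tilde\beta_N$ directly |
| Consistency, assumed | Proved in Step 3 |

Unlike the arguments of Jordan et al. (2019) and Fan et al. (2023), ours never establishes curvature of a random objective. It inverts only one matrix, which is deterministic and whose sign is irrelevant. It also needs no concentration of Hessians over a fixed ball, because the ball shrinks with the estimators. The inversion theorem of Kuchibhotla (2018, Theorem 2.1) could replace the convexity lemma in the earlier route, but the gradient expansion and the separate analyses of $\hat\beta_{\mathcal P}$ and $\hat\beta_N$ would remain. The joint treatment removes those steps too.

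Like the original theorem, Theorem 1 concerns a fixed bandwidth, not one selected from the data. We do not claim that the Lipschitz part of (A4) is necessary.

## Appendix

**Proof of Theorem 1** Translate the parameter so that $\beta_0=0$. This changes $\tilde L_N$ only by an additive constant. The index $s$ stands for either $N$ or $\mathcal P$.

*Step 1: a Lipschitz bound.* Markov's and Chebyshev's inequalities give
$$E_sf=O_p(1)\ \text{ if }E|f|<\infty,\qquad E_sf-Ef=O_p(n^{-1/2})\ \text{ if }Ef^2<\infty.\tag{3}$$
Indeed, the full sample is i.i.d. Under (D1) and (D2), so is the pilot sample given its index set, and $|\mathcal P|/n\to_p1$. Under (D3), given the data and the partition, $E_{\mathcal P}f$ has mean $E_Nf$ and variance at most $n^{-2}\sum_k(n_k/N_k)\sum_{i\in S_k}f(Z_i)^2=n^{-1}E_Nf^2$.

The matrix $J=EH(0)=E[\ddot\phi_h(\epsilon)]\,\Sigma$ is invertible. On $U$, define
$$T_s(\beta)=\beta-J^{-1}\nabla Q_s(\beta).$$
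Its value at zero and its Jacobian are
$$T_s(0)=J^{-1}E_s[X\dot\phi_h(\epsilon)],\qquad T_s'(\beta)=J^{-1}\{J-E_sH(0)\}-J^{-1}E_s\{H(\beta)-H(0)\}.$$
Apply (3) to $L(Z)$ and to the entries of $X\dot\phi_h(\epsilon)$ and $H(0)$. By (A3) and (A4), there is a random $M=O_p(1)$ such that, for both $s$ and all $\beta\in U$,
$$\|T_s(0)\|\le Mn^{-1/2},\qquad\|T_s'(\beta)\|\le M(n^{-1/2}+\|\beta\|).\tag{4}$$

*Step 2: proof of (a) and (b) in case (i).* Put
$$r=\max\{\|\hat\beta_N\|,\|\hat\beta_{\mathcal P}\|,\|\tilde\beta_N\|\},\qquad\delta=M(n^{-1/2}+r).$$
Both are $o_p(1)$. We may therefore work on the event, of probability tending to one, that (2) holds, $\delta\le1/6$, and the ball $\{\|\beta\|\le r\}$ lies in $U$. By (4) and the mean value inequality, both maps $T_s$ are $\delta$-Lipschitz on this ball. Multiplied by $J^{-1}$, the equations (2) become
$$\hat\beta_N=T_N(\hat\beta_N),\qquad\hat\beta_{\mathcal P}=T_{\mathcal P}(\hat\beta_{\mathcal P}),\qquad\tilde\beta_N=T_N(\hat\beta_{\mathcal P})+T_{\mathcal P}(\tilde\beta_N)-T_{\mathcal P}(\hat\beta_{\mathcal P}).\tag{5}$$
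Consequently,
$$\|\hat\beta_s-T_s(0)\|\le\delta r,\qquad\|\tilde\beta_N-T_N(0)\|\le3\delta r.\tag{6}$$
With (4), this gives $r\le Mn^{-1/2}+r/2$. Hence $r$ and $\delta$ are both $O_p(n^{-1/2})$.

Subtracting the first equation of (5) from the third yields
$$\|\tilde\beta_N-\hat\beta_N\|\le\delta\|\hat\beta_{\mathcal P}-\hat\beta_N\|+\delta\|\tilde\beta_N-\hat\beta_{\mathcal P}\|\le2\delta\|\hat\beta_{\mathcal P}-\hat\beta_N\|+\delta\|\tilde\beta_N-\hat\beta_N\|.$$
Since $\delta\le1/6$, we get $\|\tilde\beta_N-\hat\beta_N\|\le3\delta\|\hat\beta_{\mathcal P}-\hat\beta_N\|$, which is (a).

Since $\delta r=O_p(1/n)$, the second bound in (6) says that
$$\sqrt N\,\tilde\beta_N=J^{-1}\frac1{\sqrt N}\sum_{i=1}^NX_i\dot\phi_h(\epsilon_i)+O_p\Big(\frac{\sqrt N}{n}\Big).$$
The summands are i.i.d. with mean zero and covariance $E[\dot\phi_h^2(\epsilon)]\Sigma$. As $J^{-1}E[\dot\phi_h^2(\epsilon)]\Sigma J^{-1}=\xi(h)\Sigma^{-1}$, the central limit theorem gives (b).

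*Step 3: case (ii) reduces to case (i).* Let $w_\eta(Z)$ be the modulus of continuity, at scale $\eta$, of $\beta\mapsto\phi_h(Y-X^{\mathrm T}\beta)$ on $\mathscr H$. By bounded convergence, $Ew_\eta\to0$ as $\eta\to0$. In particular, $Q$ is continuous. For a finite $\eta$-net $G\subset\mathscr H$, (3) gives
$$\sup_{\mathscr H}|Q_s-Q|\le\max_G|Q_s-Q|+E_sw_\eta+Ew_\eta=2Ew_\eta+o_p(1).$$
Hence $Q_s\to_pQ$ uniformly on $\mathscr H$.

If a random function $F$ tends to $Q$ uniformly in probability and $b$ maximizes $F$ on $\mathscr H$, then $Q(0)-Q(b)\le2\sup_{\mathscr H}|F-Q|\to_p0$. Compactness and (A5) then force $b\to_p0$. This applies to $\hat\beta_N$ and $\hat\beta_{\mathcal P}$. The vector in the linear term of (1) equals $J\{T_N(\hat\beta_{\mathcal P})-T_{\mathcal P}(\hat\beta_{\mathcal P})\}$, which is now $o_p(1)$ by (4). So $\tilde L_N\to_pQ$ uniformly as well, and $\tilde\beta_N\to_p0$. With probability tending to one, all three maximizers lie in $U$ and in the interior of $\mathscr H$, and so satisfy (2).

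*Step 4: existence without (A5).* This step is not needed for (a) or (b). Let $B=\{\|\beta\|\le\rho\}$ with $\rho=n^{-1/4}$. With probability tending to one, $B\subset U$, $Mn^{-1/2}\le\rho/2$ and $M(n^{-1/2}+\rho)\le1/6$. By (4), the maps $T_N$, $T_{\mathcal P}$ and $T_N(b)+T_{\mathcal P}(\cdot)-T_{\mathcal P}(b)$, for $b\in B$, are then $1/6$-Lipschitz on $B$. Their values have norm at most $\rho/2+3\rho/6=\rho$. Each is thus a contraction of $B$ into itself, and its iterates from zero converge to a fixed point. Taking $b$ to be the fixed point of $T_{\mathcal P}$ gives a measurable solution of (5), and hence of (2), in $B$. It is consistent because $\rho\to0$. □
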